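# A Cube-Root Law for the Wedge Product Lasso: Near-Optimal Dictionaries for ReLU Networks with Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pilanci showed that a Lasso over wedge products of the training samples approximates weight-decay training of two-layer ReLU networks, provided the data are dispersed. For $n$ Gaussian samples in $\mathbb R^d$, his program has $N=2\binom n{d-1}$ variables and relative error $O((d/n)^{1/4})$. We prove that its worst-case error over labels has order $(d/n)^2$, up to logarithms. We then show that most of its variables are unnecessary. In high dimension, wedge products of about $(nd^2/\epsilon^2)^{1/3}$ samples give a $(1+\epsilon)$-approximation for all labels, losses and regularization strengths at once. For fixed $\epsilon$ this leaves $N^{1/3+o(1)}$ variables, and no label-independent dictionary has a smaller exponent. We find the optimal exponent at every accuracy. A cube-root upper bound also holds for every separated dataset, and a few auxiliary vectors remove the dispersion assumption for arbitrary data and depth.

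## 1 Introduction

Pilanci [1] proved that a two-layer ReLU network can be trained by $\ell_1$-regularized selection from a finite list of neurons. Each neuron in the list is the Hodge dual of a wedge product of training samples. For weight decay, his theorem loses a factor $1/(1-D)$, where $D<1$ bounds the chamber diameters of the hyperplane arrangement of the data. In this paper we improve the factor, remove the hypothesis, and determine how long the list has to be.

### 1.1 Prior work

Pilanci and Ergen [2] gave an exact convex program for weight decay, with cone-constrained vector variables for every activation pattern. The Lasso of [1] uses fixed neurons instead. It was extended to deep narrow networks with $\ell_1$ penalties in [3, 4].

Subsampling of wedge products was proposed in [1] and developed by Wang et al. [5], to our knowledge without an approximation ratio. Kim and Pilanci [6] sample activation patterns and obtain a factor $O(\sqrt{\log n})$ in polynomial time, for Gaussian data with $n/d$ fixed. We study factors $1+\epsilon$.

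The Gaussian estimate $D\lesssim(d/n)^{1/4}$ used in [1] is not the best known. One-bit compressed sensing gives $D\lesssim d/n$ up to a logarithm [7, 8]. Combined with [1], this yields relative error $O((d/n)\log(n/d))$ with the full dictionary. We know of no better guarantee for the wedge product Lasso in general dimension.

We borrow several ideas.

- The decomposition of a neuron along extreme rays, and the treatment of biases, come from [1]. A second-order estimate for $d=2$ also appears in a proof there. Our version in general dimension is the computation behind Jung's theorem.
- Our sampling argument is that of Haussler and Welzl [9].
- The exponent $3/2$ in the linearization error of a ReLU is known; see, for example, [10, §7.2].
- Lemmas 8 and 9 adapt two techniques of Bubeck, Eldan, Lee and Mikulincer [11]: power series of kernels, and label-dependent perturbations of a Gaussian neuron.
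- Dual certificates for a planted neuron were studied in [12].

### 1.2 Summary of results

**Accuracy.** We replace $1/(1-D)$ by $1+D^2/2$ (Theorem 1). For Gaussian data the resulting rate is optimal up to a factor $\log^2(n/d)$ (Theorem 4).

**Assumptions.** Appending $O(d\epsilon^{-1/2}\log(e/\epsilon))$ fixed vectors gives a factor $1+\epsilon$ on every dataset (Theorem 1). The same device works in deep networks (Corollary 5).

**Size.** Our main results are Theorems 2 and 4. On separated data, a subsample of order $n^{1/3}$ supplies enough wedge products. On Gaussian data this is optimal. For example, let $d\to\infty$ with $n\ge d^{1.01}$, and put $\epsilon=(d/n)^a$. The smallest dictionary with factor $1+\epsilon$ has the following size.

| Accuracy | Smallest size | Attained by wedge products of |
|---|---|---|
| $0\le a<1$ | $N^{(1+2a)/3+o(1)}$ | a subsample |
| $1\le a<2$ | $N^{1+o(1)}$ | all samples |
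| $a\ge2$ | $N^{a/2+o(1)}$ | all samples and auxiliary vectors |

### 1.3 Notation

The matrix $X\in\mathbb R^{n\times d}$ has rows $x_i$, and $X_J$ is its restriction to the rows in $J$. We assume $d\ge2$ and $n\ge3$, and set
$$\alpha=n/d,\qquad L=\log n.$$
The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $(\cdot)_+$ acts entrywise. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants $C$ in hypotheses are sufficiently large. Throughout, $\epsilon\in(0,1]$.

## 2 Setting and Methodology

### 2.1 Preliminaries

For a nonnegative convex loss $\ell$ and $\lambda>0$, the training problem with unrestricted width is
$$p^*=\inf_{(a_j,w_j)_j}\ \ell\Big(\sum_j a_j(Xw_j)_+,y\Big)+\frac\lambda2\sum_j\big(\|w_j\|^2+a_j^2\big).$$
After rescaling each neuron, the penalty is $\lambda\sum_j|a_j|$ with $\|w_j\|=1$.

A *dictionary* is a finite set $W$ of unit vectors. It may depend on $X$, but not on $y$. Its Lasso is
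$$p_W=\inf_z\ \ell\Big(\sum_{u\in W}z_u(Xu)_+,y\Big)+\lambda\|z\|_1 .$$
Let $\rho(W)\in[1,\infty]$ be the least $\rho\ge1$ such that every $(Xw)_+$ with $\|w\|=1$ equals $\sum_u z_u(Xu)_+$ for some $z$ with $\|z\|_1\le\rho$. Substituting these representations into a network gives
$$p^*\le p_W\le\rho(W)\,p^*\qquad\text{for all }\ell,\ y,\ \lambda. \tag{1}$$

The factor $\rho(W)$ is exact, already for the squared loss. Indeed, $y=(Xw)_+$ has $p^*\le\lambda$. If $p_W\le r\lambda$ along a sequence $\lambda\to0$, then a limit point of the Lasso minimizers represents $y$ with $\|z\|_1\le r$.

In the *biased* problem the neurons are $(Xw+b\mathbf 1)_+$, there is an output bias, and biases are not penalized. A dictionary then consists of pairs $(u,b)$, and representations are taken modulo $\mathbf 1$. Inequality (1) still holds. Networks are bias-free unless stated otherwise.

### 2.2 Geometric algebra

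For linearly independent $b_1,\dots,b_{d-1}$, the Hodge dual $\star(b_1\wedge\dots\wedge b_{d-1})$ is normal to their span. The wedge dictionary of a finite list $B\subset\mathbb R^d$ is
$$W(B)=\Big\{\pm\frac{\star(b_1\wedge\dots\wedge b_{d-1})}{\|b_1\wedge\dots\wedge b_{d-1}\|}:\ b_1,\dots,b_{d-1}\in B\text{ independent}\Big\}.$$
It has at most $2\binom{|B|}{d-1}\le(C|B|/d)^{d-1}$ elements.

The hyperplanes $b^\perp$, for $0\ne b\in B$, cut $\mathbb R^d$ into closed cones called *chambers*. Let $\mathscr D(B)$ be the largest distance between two unit vectors in a common chamber.

Given $I\subset[n]$ and an auxiliary list $A$, define
$$W(I,A)=W\big((x_i)_{i\in I}\cup A\big).$$
In the biased problem, $W(I,A)$ instead denotes the set of pairs $(u,-u\cdot x_j)$ with $j\in[n]$ and $u\in W((x_i-x_j)_{i\in I}\cup A)$. The weight-decay dictionary of [1] is $W([n],\emptyset)$. The loss always uses all $n$ samples.

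### 2.3 Convex duality

For $v\in\mathbb R^n$ put
$$h(v)=\max_{\|w\|=1}|v^T(Xw)_+|,\qquad h_W(v)=\max_{u\in W}|v^T(Xu)_+|.$$
By hyperplane separation, for $\rho\ge1$,
$$\rho(W)\le\rho\iff h(v)\le\rho\,h_W(v)\ \text{ for all }v. \tag{2}$$

With biases, the maxima run over biased neurons and $v$ ranges over $\mathbf 1^\perp$. For such $v$, the function $b\mapsto v^T(Xw+b\mathbf 1)_+$ is piecewise linear, with breakpoints $-x_j\cdot w$, and is constant beyond the extreme ones. Hence
$$h(v)=\max_{j\in[n]}\ \max_{\|w\|=1}\big|v^T((X-\mathbf 1x_j^T)w)_+\big|. \tag{3}$$

## 3 Theoretical Results

All proofs are in the Appendix.

### 3.1 Arbitrary data

**Theorem 1.** *Both statements hold with or without biases.*

*(a) Suppose $\mathscr D(X)\le D$ or, with biases, $\mathscr D(X-\mathbf 1x_j^T)\le D$ for all $j$. If $(d-1)D^2<2d$, then*
$$\rho\big(W([n],\emptyset)\big)\le\Big(1-\frac{d-1}{2d}D^2\Big)^{-1/2}.$$
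*For $D\le1$, the right side is at most $1+D^2/2$.*

*(b) Let $A$ consist of $\lceil Cd\epsilon^{-1/2}\log(e/\epsilon)\rceil$ independent standard Gaussian vectors. With probability at least $1-e^{-d}$, we have $\rho(W([n],A))\le1+\epsilon$ simultaneously for all $n$ and all $X$.*

*Remark.* Equality can hold in (a) in every dimension. For $X=I_d$ and $D=\sqrt2$, the neuron $w=\mathbf 1/\sqrt d$ shows that both sides equal $\sqrt d$.

### 3.2 Separated data

Let $0<\Delta\le1$. We call the data *$\Delta$-separated* if the $x_i$ are nonzero and $\sin\angle(x_i,x_j)\ge\Delta$ for $i\ne j$. With biases, we instead require $\|x_i\|\le1$ and $\|x_i-x_j\|\ge2\Delta$.

**Theorem 2.** *Let the data be $\Delta$-separated, with or without biases, and suppose*
$$C\,\Delta^{-1}L^{3/2}\,(nd^4/\epsilon^2)^{1/3}\le m\le n.$$
*Let $I$ be a uniformly random $m$-subset of $[n]$, and let $A$ consist of $m$ independent standard Gaussian vectors. Then $\rho(W(I,A))\le1+\epsilon$ with probability at least $1-2/n$.*

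*Remark.* Chambers of the smaller arrangement have diameter $\theta\approx d/m$. Splitting a neuron along their extreme rays leaves a residual of norm $\theta\sqrt{n\theta}$, and separation lets us fit this residual cheaply. The cube root comes from making $n\theta^3$ small.

Some assumption on the data is necessary.

**Proposition 3.** *For $d\ge3$ and $k\ge1$, there is a dataset of $(d-1)(2k+1)$ points in $\mathbb R^d$ on which every dictionary with $\rho(W)\le1+1/d$ has at least $k^{d-1}$ elements.*

### 3.3 Gaussian data

Let $x_1,x_2,\dots$ be independent $\mathcal N(0,I_d)$ vectors, the first $n$ of which are the data. Put $W_m=W(x_1,\dots,x_m)$. Thus $W_n$ is the dictionary of [1], while $W_m$ uses a subsample if $m<n$ and auxiliary vectors if $m>n$. Define
$$M(\epsilon)=\min\{|W|:\rho(W)\le1+\epsilon\}.$$
The minimum is over all dictionaries, whether or not they consist of wedge products.

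**Theorem 4.** *Suppose $n\ge Cd\log^3n$. For each $\epsilon$ and $m$, the following hold with probability at least $1-C/n$.*

*(a) The full dictionary satisfies*
$$1+\frac c{\alpha^2}\le\rho(W_n)\le1+\frac{C\log^2\alpha}{\alpha^2}.$$

*(b) If $CL^5n^{3/(d-1)}(nd^2/\epsilon^2)^{1/3}\le m\le n$, then $\rho(W_m)\le1+\epsilon$.*

*(c) Let $R=\max\big\{\epsilon^{-1/2},\ \min\{\alpha,(\alpha/\epsilon^2)^{1/3}\}\big\}$. Then*
$$\big(cR/L^3\big)^{d-1}\le M(\epsilon)\le n^3\big(CR\log^5(n/\epsilon)\big)^{d-1},$$
*and one of the dictionaries $W_{m'}$ achieves the upper bound.*

*Remark.* If $d\to\infty$ and $\log\alpha/\log\log n\to\infty$, then $\log N\sim(d-1)\log\alpha$, and (c) gives the table in Section 1.2. For fixed $d$ and $\epsilon$, the size $M(\epsilon)$ lies between $n^{(d-1)/3}$ and $n^{(d+8)/3}$ up to logarithms, whereas $N\asymp n^{d-1}$.

### 3.4 Deep neural networks

**Corollary 5.** *Take any dataset and any bias-free ReLU network with a linear output layer. There is a possibly wider network of the same depth, with the same outputs on the data, whose weight-decay penalty is at most $1+\epsilon$ times as large and which has the following form.*

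*In a hidden layer with $k\ge2$ inputs, every neuron is a multiple of some $\star(b_1\wedge\dots\wedge b_{k-1})$. Each $b_i$ is either the layer's input on a training sample or one of $O(k\epsilon^{-1/2}\log(e/\epsilon))$ vectors that depend only on $k$ and $\epsilon$.*

*Remark.* The corresponding factor in [1] is $2/(1-D)$, where $D$ also bounds the chamber diameters of the hidden activations. These activations are nonnegative, so the positive orthant lies in one chamber. Thus $D\ge\sqrt2$ for any hidden layer of width at least two. Corollary 5 needs no such hypothesis.

## 4 Discussion

On Gaussian data in high dimension, wedge products attain the optimal exponent of dictionary size at every accuracy. The right number of generating vectors depends on $\epsilon$ and can be far below $n$.

**Computational complexity.** The smaller programs are still exponential in $d$. Our lower bounds concern dictionaries chosen before the labels are seen. They do not restrict adaptive methods or the cone programs of [2, 6].

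**Remaining gaps.** We do not determine the logarithmic factors in Theorem 4. Because of the factor $n^3$, its size bound improves on $N$ in fixed dimension only for $d\ge6$. Our lower bounds are for bias-free networks.

## 5 Appendix – Mathematical Proofs

### 5.1 Proof of Theorem 1 and Corollary 5

Write $J(u,w)=\{i:(x_i\cdot u)(x_i\cdot w)<0\}$.

**Lemma 6 (Splitting a neuron).** *Suppose $\mathscr D(B)\le D$ and $(d-1)D^2<2d$. Put $S=(1-\frac{d-1}{2d}D^2)^{-1/2}$.*

*(a) Every unit vector $w$ equals $\sum_{k\le d}\lambda_ku_k$, where $\lambda_k\ge0$, $\sum_k\lambda_k\le S$, and the $u_k\in W(B)$ lie in one chamber containing $w$.*

*(b) Suppose $\|X_{J(u,w)}(u-w)\|\le E$ for all unit $u,w$ in a common chamber of $B$. Then $h(v)\le S\big(h_{W(B)}(v)+E\|v\|\big)$ for all $v$.*

*Proof.* (a) Since $D<2$, the chambers are pointed cones. Each extreme ray is orthogonal to $d-1$ independent members of $B$, so its unit generator is in $W(B)$. Carathéodory's theorem gives the decomposition. With $\Lambda=\sum_k\lambda_k$,
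$$1=\Lambda^2-\frac12\sum_{k,l}\lambda_k\lambda_l\|u_k-u_l\|^2\ge\Lambda^2-\frac{D^2}2\Big(\Lambda^2-\sum_k\lambda_k^2\Big)\ge\Lambda^2/S^2,$$
because $\sum_k\lambda_k^2\ge\Lambda^2/d$.

(b) By continuity it suffices to treat $w$ with $x_i\cdot w\ne0$ for every nonzero $x_i$. The $i$th entry of $\sum_k\lambda_k(Xu_k)_+-(Xw)_+$ is then
$$\sum_{k:\ i\in J(u_k,w)}\lambda_k|x_i\cdot u_k|.$$
In each term, $|x_i\cdot u_k|\le|x_i\cdot(u_k-w)|$. So this residual vector has norm at most $SE$. Take its inner product with $v$. ∎

**Lemma 7 (Sampling).**

*(a) With probability at least $1-\delta$, a list $A$ of $m\ge d$ independent standard Gaussian vectors satisfies*
$$\mathscr D(A)\le C\,\frac{d\log(em/d)+\log(1/\delta)}m.$$

*(b) Fix any $X$, and let $I$ be a uniformly random $m$-subset of $[n]$. With probability at least $1-n^{-2}$, every set $J(u,w)$ disjoint from $I$ has at most $CndL/m$ elements.*

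*Proof.* (a) This is the known cell estimate [7, 8]. The sets $\{x:(x\cdot u)(x\cdot w)<0\}$ have VC dimension $O(d)$. By the $\varepsilon$-net theorem [9, 13], with probability $1-\delta$ the sample meets each such set whose measure exceeds $C(d\log(em/d)+\log(1/\delta))/m$. For unit $u,w$, the measure is $\angle(u,w)/\pi\ge\|u-w\|/\pi$. If $u,w$ share a chamber, the sample misses the set.

(b) The vector $Xu$ has at most $n^{Cd}$ sign patterns, so there are at most $n^{2Cd}$ sets $J(u,w)$. A fixed set of size at least $n\theta$ misses $I$ with probability at most $e^{-m\theta}$. Take a union bound. ∎

*Proof of Theorem 1.* If $B$ contains all the data, Lemma 6(b) holds with $E=0$. Now (2) gives (a). With biases, apply this to each $X-\mathbf 1x_j^T$ and use (3). The last claim of (a) follows from $(1-t/2)^{-1/2}\le1+t/2$ on $[0,1]$.

For (b), Lemma 7(a) with $\delta=e^{-d}$ gives $\mathscr D(A)^2\le\epsilon$. Adding vectors only shrinks chambers, so the same argument applies. ∎

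*Proof of Corollary 5.* In each dimension $k\ge2$, use Lemma 7(a) to fix a list $A_k$ of the stated size with $\mathscr D(A_k)^2\le\epsilon/2$. Process the hidden layers from first to last. Let $B$ consist of $A_k$ and the current layer's inputs on the data.

Consider a neuron with incoming vector $w\ne0$ and outgoing vector $a$. Write $w=\|w\|\sum_l\lambda_lu_l$ by Lemma 6(a). Replace it by neurons with incoming vectors $\sqrt{\lambda_l}\|w\|u_l$ and outgoing vectors $\sqrt{\lambda_l}\,a$.

The $u_l$ share a chamber, so the next layer's preactivations on the data are unchanged. The squared Frobenius norms of the two adjacent matrices grow by a factor of at most $1+\epsilon/4$. Later steps do not alter the incoming weights of layers already processed. Each matrix changes at most twice, and $(1+\epsilon/4)^2\le1+\epsilon$. ∎

### 5.2 Proof of Theorem 2

We use the following consequence of Lemma 6(b):
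$$\mathscr D(B)^2\le\epsilon,\quad h(v)\ge r\|v\|\ \ \forall v,\quad E\le\epsilon r/6\quad\Longrightarrow\quad\rho(W(B))\le1+\epsilon. \tag{4}$$
Indeed, $S\le1+\epsilon/2$ and $SE\|v\|\le\epsilon h(v)/4$. Thus $(1-\epsilon/4)h\le(1+\epsilon/2)h_{W(B)}$, which implies $h\le(1+\epsilon)h_{W(B)}$.

In the bias-free problem, multiplying rows by positive numbers changes neither $\rho$ nor the wedge dictionaries. We may therefore work with the unit rows $z_i=x_i/\|x_i\|$. For these rows put
$$\Phi(u)=\sum_iv_i|z_i\cdot u|.$$
Since $|t|=t_++(-t)_+$, we have $|\Phi(u)|\le2h(v)\|u\|$. Below, $G\sim\mathcal N(0,I_d)$.

**Lemma 8.** *For $\Delta$-separated unit rows, $h(v)\ge c\,\Delta^{3/2}L^{-3/4}d^{-1/2}\|v\|$.*

*Proof.* We have $\mathbb E\,\Phi(G)^2=\sum_{i,j}v_iv_jK(z_i\cdot z_j)$, where
$$K(t)=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big).$$
Since $K''(t)=\frac2\pi(1-t^2)^{-1/2}$, we can write $K(t)=\sum_{k\ge0}a_kt^{2k}$ with $a_k\ge c(k+1)^{-5/2}$.

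Each matrix $((z_i\cdot z_j)^{2k})_{i,j}$ is positive semidefinite. For $k\ge k_0=\lceil\Delta^{-2}\log(2n)\rceil$, its off-diagonal entries are at most $1/(2n)$, so its eigenvalues are at least $1/2$. Hence
$$4d\,h(v)^2\ge\mathbb E\,\Phi(G)^2\ge ck_0^{-3/2}\|v\|^2.\qquad∎$$

*Proof of Theorem 2.* Let $B=(z_i)_{i\in I}\cup A$ and $\theta=CdL/m$. By Lemma 7, with probability at least $1-2/n$ we have $\mathscr D(B)\le\theta$, and $|J(u,w)|\le n\theta$ whenever $u,w$ share a chamber. So we may take $E=\theta\sqrt{n\theta}$.

With $r$ from Lemma 8,
$$E/r\le C\sqrt{nd}\,L^{3/4}(\theta/\Delta)^{3/2}.$$
The hypothesis on $m$ gives $\theta\le c\Delta L^{-1/2}(\epsilon^2/(nd))^{1/3}$, with $c$ as small as we wish. Thus $\theta^2\le\epsilon$ and $E/r\le\epsilon/6$, and (4) applies.

With biases, apply Lemmas 7(b) and 6(b) to all $n$ matrices $X-\mathbf 1x_j^T$, using a union bound. Their rows have norm at most 2, so $E=2\theta\sqrt{n\theta}$ works. By (3), the conclusion of Lemma 6(b) holds for the biased $h$ and $h_W$ on $\mathbf 1^\perp$.

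It remains to bound the biased $h$ from below. It is at least the bias-free $h$ of the lifted data $(x_i,1)$, because a unit vector $(w,b)$ has $\|w\|\le1$. The lifted vectors have norms in $[1,\sqrt2]$. They are $\Delta$-separated, since $\|(x_i,1)\wedge(x_j,1)\|\ge\|x_i-x_j\|$. Lemma 8 in dimension $d+1$ therefore gives the same $r$ up to a constant, and we conclude as in (4). ∎

### 5.3 Proof of Proposition 3

Take the points $qe_l-je_d$, for $1\le l<d$ and $0\le j\le2k$, with $q$ large. A second difference in $j$ of the functions $(qu_l-ju_d)_+$ is the tent function $(|u_d|-|qu_l-ju_d|)_+$. So for each $\mathbf j\in\{1,3,\dots,2k-1\}^{d-1}$,
$$g_{\mathbf j}(u)=\sum_{l<d}\big(|u_d|-|qu_l-j_lu_d|\big)_+$$
has the form $v^T(Xu)_+$.

At the unit vector proportional to $(\mathbf j/q,1)$, its value tends to $d-1$ as $q\to\infty$. Let $U_{\mathbf j}$ be the set on which all $d-1$ summands are positive. On unit vectors outside $U_{\mathbf j}$, we have $0\le g_{\mathbf j}\le d-2$.

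Since $(d-1)/(d-2)>1+1/d$, relation (2) forces $W$ to meet every $U_{\mathbf j}$ once $q$ is large. These $k^{d-1}$ sets are disjoint. ∎

### 5.4 Proof of the upper bounds in Theorem 4

We first record some standard facts. If $w$ is uniform on the sphere and $u$ is fixed, then $\sin^2\angle(u,w)$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law. Rescaling its density gives
$$\mathbb P\big(\sin\angle(u,w)\le\theta\big)\le\theta^{d-1}. \tag{5}$$
Also $\mathbb P(|u\cdot w|\ge t)\le2e^{-dt^2/2}$. Hence, with probability $1-C/n$, the rows $z_i$ are $\Delta$-separated with $\Delta=n^{-3/(d-1)}$ and satisfy
$$|z_i\cdot z_j|\le\kappa:=3\sqrt{L/d}\qquad(i\ne j). \tag{6}$$

A $k\times d$ matrix whose independent rows are standard Gaussian, or uniform on the sphere of radius $\sqrt d$, has norm at most $C(\sqrt k+\sqrt d+t)$ with probability $1-2e^{-t^2}$ [14, Theorem 4.6.1]. Taking $t^2=3kL$ and a union bound, with probability $1-C/n$ we have
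$$\|X_J\|^2\le C(d+|J|L)\quad\text{for all }J\subset[n], \tag{7}$$
and the same holds for the rows $\sqrt d\,z_i$.

The next lemma removes the factor $d^{-1/2}$ from Lemma 8.

**Lemma 9.** *If unit rows satisfy (6) and $C_0L^3\le d\le n$, for a large absolute constant $C_0$, then $h(v)\ge cL^{-5}\|v\|$.*

*Proof.* Let $\|v\|=1$ and write $h=h(v)$. Fix an even integer $p\in[4L,6L]$. For $C_0$ large, $n$ is large and $p\kappa\le1/2$.

We use two theorems of Bernstein [15]. There is an absolute $\beta\in(0,1]$ such that every polynomial $Q$ of degree less than $p$ satisfies
$$\max_{|a|\le1}\big||a|-Q(a)\big|\ge\beta/p,\qquad|Q'(0)|\le p\max_{|a|\le1}|Q(a)|. \tag{8}$$

Let $f(t)=\mathbb E|t+Z|$, with $Z\sim\mathcal N(0,1)$. Then $0\le f(t)-|t|\le1$ and
$$f'(t)=\frac2\pi\int_0^\infty e^{-\omega^2/2}\,\frac{\sin\omega t}\omega\,d\omega. \tag{9}$$
It follows that $|f^{(p)}|\le p!$. So $f(b+t)$ differs from its Taylor polynomial of degree $p-1$ at $b$ by at most $|t|^p$. The function
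$$F(u)=\sum_iv_if(z_i\cdot u)=\mathbb E\,\Phi(u+G)$$
satisfies $|F(u)|\le2h(\|u\|+\sqrt d)$. Set
$$r_1=\frac1{e\sqrt p\,\kappa}\asymp\frac{\sqrt d}L,\qquad T=\frac{2p}{\beta r_1},\qquad r_2=\frac1{2eT}\asymp\frac{\sqrt d}{L^2}.$$

**Case 1: $\sum_{|v_i|\ge T}v_i^2\ge1/2$.** After replacing $v$ by $-v$ if necessary, the set $U=\{i:v_i\ge T\}$ has $\sum_Uv_i^2\ge1/4$. With independent uniform signs $\sigma_j$, let
$$\xi=r_1\sum_{j\in U}\sigma_jv_jz_j,\qquad P(a)=\mathbb E F(a\xi).$$
Since $\mathbb E\|\xi\|\le r_1\le\sqrt d$, we have $|P|\le4h\sqrt d$ on $[-1,1]$.

For $i\notin U$, Khintchine's inequality gives $\mathbb E|z_i\cdot\xi|^p\le(\sqrt p\,r_1\kappa)^p\le n^{-4}$. We Taylor expand these terms, and replace $f$ by $|\cdot|$ in the others. This gives a polynomial $Q$ of degree less than $p$ with
$$\big|P(a)-H|a|-Q(a)\big|\le\sum_Uv_i+n^{-3}\quad(|a|\le1),\qquad H=\sum_Uv_i\,\mathbb E|z_i\cdot\xi|.$$
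Jensen's inequality gives $\mathbb E|z_i\cdot\xi|\ge r_1v_i$ for $i\in U$. Hence $H\ge r_1/4$ and $\sum_Uv_i\le H/(r_1T)=\beta H/(2p)$. By (8),
$$4h\sqrt d\ge\frac{\beta H}{2p}-n^{-3}\ge\frac{c\sqrt d}{L^2}.$$

**Case 2: the vector $\bar v_i=v_i\mathbf 1[|v_i|<T]$ has $\|\bar v\|^2\ge1/2$.** Put $\tau=\sqrt{2pL}$ and $Z_j=z_j\cdot G$. We claim that every $q\in\mathbb R^n$ satisfies
$$\Big(\mathbb E\Big|\sum_jq_j\sin\tau Z_j\Big|^p\Big)^{1/p}\le2\sqrt p\,\|q\|. \tag{10}$$

To see this, expand the $p$th power into exponentials $\exp(\mathrm i\tau\sum_jk_jZ_j)$, where $k\in\mathbb Z^n$ has at most $p$ nonzero entries. The absolute values of the coefficients sum to at most $\|q\|_1^p\le n^{p/2}\|q\|^p$.

The terms with $k=0$ give the same moment with independent uniform phases. By symmetry and Khintchine's inequality, it is at most $(\sqrt p\|q\|)^p$. For $k\ne0$, we have $\|\sum_jk_jz_j\|^2\ge(1-p\kappa)\|k\|^2\ge1/2$. So each remaining exponential has expectation at most $e^{-\tau^2/4}=n^{-p/2}$. This proves (10).

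Now let
$$\xi=r_2\sum_j\bar v_j\sin(\tau Z_j)\,z_j,\qquad P(a)=\mathbb EF(\tau G+a\xi).$$
Applying (10) to each coordinate gives $\mathbb E\|\xi\|^2\le4pr_2^2\le d$. Thus $|P|\le ChL\sqrt d$ on $[-1,1]$.

Separating the term $j=i$ and applying (10) again,
$$(\mathbb E|z_i\cdot\xi|^p)^{1/p}\le r_2(T+2\sqrt p\,\kappa)\le2r_2T=1/e.$$
So on $[-1,1]$, the function $P$ is within $n^{-3}$ of its Taylor polynomial of degree $p-1$ at zero. By (8),
$$|P'(0)|\le p\big(ChL\sqrt d+n^{-3}\big). \tag{11}$$

On the other hand,
$$P'(0)=r_2\sum_{i,j}v_i\bar v_j(z_i\cdot z_j)\,\mathbb E\big[f'(\tau Z_i)\sin\tau Z_j\big].$$
For $i\ne j$, the conditional variance of $Z_j$ given $Z_i$ is at least $1/2$. Since $|f'|\le1$, the expectation is at most $n^{-p/2}$ in absolute value. For $i=j$, by (9) it equals
$$\frac1\pi\int_0^\infty\frac{e^{-\omega^2/2}}\omega\Big(e^{-\tau^2(\omega-1)^2/2}-e^{-\tau^2(\omega+1)^2/2}\Big)d\omega\ge\frac c\tau,$$
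where we restricted the nonnegative integrand to $[1,1+1/\tau]$. Therefore
$$P'(0)\ge r_2\big(c/\tau-n^{1-p/2}\big)\ge c\sqrt d/L^3.$$
Comparison with (11) gives $h\ge cL^{-5}$. ∎

*Upper bound in (a).* Apply Lemma 7(a) with $\delta=1/n$. Since $L\le d\log(e\alpha)$, it gives $\mathscr D(X)\le C\log\alpha/\alpha$. Now use Theorem 1(a).

*Proof of (b).* Normalize the rows. Use Lemma 9 if $d\ge C_0L^3$, and Lemma 8 otherwise. In both cases $h(v)\ge r\|v\|$ with $r=c\Delta^{3/2}L^{-5}$.

Let $B=(z_1,\dots,z_m)$ and $\theta=CdL/m$. Lemma 7(a) gives $\mathscr D(B)\le\theta$. By exchangeability, Lemma 7(b) applies with $I=[m]$, so $|J(u,w)|\le n\theta$ within each chamber. By (7) and $\alpha\theta\ge1$, we may take $E=C\theta\sqrt{\alpha\theta L}$. Hence
$$E/r\le C\sqrt\alpha\,L^{11/2}(\theta/\Delta)^{3/2}.$$
The hypothesis on $m$ gives $\theta\le c\Delta L^{-4}(\epsilon^2/\alpha)^{1/3}$, so (4) applies.

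*Upper bound in (c).* Let $m_1=\max\{n,\lceil Cd\epsilon^{-1/2}\log(n/\epsilon)\rceil\}$. Lemmas 7(a) and 6 give $\rho(W_{m_1})\le1+\epsilon$ with probability $1-1/n$. If $\epsilon\le1/\alpha$, then $R=\max\{\epsilon^{-1/2},\alpha\}$, and $|W_{m_1}|$ obeys the stated bound.

If $\epsilon>1/\alpha$, then $R=(\alpha/\epsilon^2)^{1/3}$. Let $m_2=\lceil CL^5n^{3/(d-1)}dR\rceil$. If $m_2\le n$, use $W_{m_2}$ and part (b). Otherwise $m_1\le Cm_2$, and we use $W_{m_1}$. Either dictionary has at most $(Cm_2/d)^{d-1}$ elements. ∎

### 5.5 Proof of the lower bounds in Theorem 4

We construct two functions of the form $v^T(Xu)_+$ that peak near a given unit vector $w$. We then choose $w$ far from the dictionary.

For now $w$ is fixed. For a unit vector $u$, write $\gamma=u\cdot w$ and $s=\sqrt{1-\gamma^2}$. If $x\sim\mathcal N(0,I_d)$, then $x\cdot w=Z$ and $x\cdot u=\gamma Z+sZ'$, with $Z,Z'$ independent standard normals.

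**Lemma 10.** *Let $L/\alpha\le t\le1$ and $0\le\psi\le1/t$. Suppose $\mathbb E[\psi(x\cdot w)|x\cdot\xi|^k]\le5^kk!$ for all unit $\xi$ and all $k\ge1$. Define*
$$g(u)=\frac1n\sum_i\psi(x_i\cdot w)(x_i\cdot u)_+.$$
*With probability at least $1-Cn^{-2}$, all $u,u'$ in the unit ball satisfy*
$$\big|(g-\mathbb Eg)(u)-(g-\mathbb Eg)(u')\big|\le C\sqrt{\frac L{\alpha t}}\Big(\|u-u'\|+\frac1n\Big).$$

*Proof.* Let $\delta=\|u-u'\|$ and $Y=\psi(x\cdot w)((x\cdot u)_+-(x\cdot u')_+)$. Then $\mathbb E|Y|^k\le k!\,t^{1-k}(5\delta)^k$. Bernstein's inequality [16, Theorem 2.10] bounds the deviation for this pair by
$$C\delta\Big(\sqrt{\frac a{nt}}+\frac a{nt}\Big)$$
with probability $1-2e^{-a}$. Take $a=CdL$ and a union bound over all pairs in an $n^{-4}$-net of the ball.

With probability $1-n^{-2}$, all $\|x_i\|\le n$. Then $g-\mathbb Eg$ is $Cn^2$-Lipschitz, so passing to the net costs $Cn^{-2}$. The term $1/n$ absorbs this, because $\sqrt{L/(\alpha t)}\ge n^{-1/2}$. ∎

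**Lemma 11.** *For each fixed unit $w$, the following holds with probability at least $1-C/n$. Let $\theta\in(0,1]$, and let $W$ be any dictionary with $\rho(W)\le1+\epsilon$ and $\sin\angle(u,w)\ge\theta$ for all $u\in W$. Then*
$$\text{(i)}\ \ \theta\le C\sqrt\epsilon,\qquad\text{(ii)}\ \ \theta\le C\max\big\{L^3/\alpha,\ L(\epsilon^2/\alpha)^{1/3}\big\}.$$
*The event does not depend on $W$, $\theta$ or $\epsilon$.*

*Proof of (i).* Let $\mu=\mathbb E[Z\mathbf 1(Z\ge1)]\approx0.242$, and take $\psi(z)=\mathbf 1(z\ge1)/\mu$. Then $1/2\le\mathbb E\psi(Z)\le1$ and $\mathbb E[\psi(x\cdot w)x]=w$. Lemma 10, with $t=\mu$ and $u'=0$, gives
$$|g-\mathbb Eg|\le\eta:=C\sqrt{L/\alpha}$$
on the sphere. Write $\delta=\|u-w\|$.

If $\gamma\ge1/2$, then using $(b-\gamma)_+\le b_+^2/(4\gamma)$,
$$\mathbb Eg(u)\le\gamma+\mathbb E(sZ'-\gamma)_+\le\gamma+\frac{s^2}{8\gamma}\le1-\frac{\delta^2}4.$$
If $\gamma<1/2$, then $\mathbb Eg(u)\le\gamma_++1/\sqrt{2\pi}\le0.9$. In both cases,
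$$\mathbb Eg(u)\le1-\delta^2/40. \tag{12}$$

We next adjust the weights $v_i=\psi(x_i\cdot w)/n$ so that the gradient at $w$ is exactly $w$. Considering $g(u)-g(-u)$ shows that $\|\sum_iv_ix_i-w\|\le2\eta$. By Jensen's inequality, every unit $u$ satisfies
$$\sum_iv_i|x_i\cdot u|=g(u)+g(-u)\ge\max\{|\gamma|,\ s/\sqrt{2\pi}\}-2\eta\ge1/4.$$
So the zonotope $\{\sum_i\zeta_iv_ix_i:|\zeta_i|\le1\}$ contains the ball of radius $1/4$. Consequently there are $|\zeta_i|\le8\eta\le1$ such that $\tilde v_i=(1+\zeta_i)v_i$ satisfies $\sum_i\tilde v_ix_i=w$. Define
$$\tilde g(u)=\sum_i\tilde v_i(x_i\cdot u)_+=w\cdot u+\sum_i\tilde v_i(-x_i\cdot u)_+.$$
Then $\tilde g\ge0$ and $\tilde g(w)=1$.

Let $J=\{i:x_i\cdot w\ge1,\ x_i\cdot u<0\}$ and $V=\|X_J(u-w)\|^2$. On $J$ we have $|x_i\cdot(u-w)|\ge1$. Therefore $|J|\le V$ and, since $\tilde v_i\le10/n$,
$$\tilde g(u)\le1-\delta^2/2+10V/n.$$
By (7), $V\le C(d+VL)\delta^2$. If $\delta^2\le c/L$ for a small $c$, this yields $V\le2Cd\delta^2$, and hence $\tilde g(u)\le1-\delta^2/4$.

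If $\delta^2>c/L$, then (12) and $\alpha\ge CL^3$ give
$$\tilde g(u)\le(1+8\eta)\big(1-\delta^2/40+\eta\big)\le1-\delta^2/80.$$
Since $\delta\ge s\ge\theta$ on $W$, relation (2) gives $\rho(W)\ge1+\theta^2/80$. This proves (i).

*Proof of (ii).* For $L/\alpha\le t\le1$, let $g_t$ be the function of Lemma 10 with
$$\psi_t(z)=t^{-1}\exp\big(-(t^{-2}-1)z^2/2\big).$$
This is the density ratio of $\mathcal N(0,t^2)$ to $\mathcal N(0,1)$. So the hypotheses of Lemma 10 hold, and $\mathbb Eg_t(u)=\sqrt{(t^2\gamma^2+s^2)/(2\pi)}$. The mean of $\sqrt{2\pi}\,(g_{2t}-g_t)/t$ is therefore
$$b_t(u)=\frac{\sqrt{4t^2\gamma^2+s^2}-\sqrt{t^2\gamma^2+s^2}}t.$$
It satisfies
$$b_t(\pm w)=1,\qquad0\le b_t(u)\le\min\{1,\ 3t/(2s)\}. \tag{13}$$

Set $t_0=C_1L\alpha^{-1/3}$, with $C_1\ge1$ chosen below. The hypothesis on $n$ ensures $t_0\le1/2$. Use the $O(L)$ scales $t_k=2^{-k}t_0$, $k\ge0$, that are at least $L/\alpha$, and define
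$$\Psi=\sqrt{2\pi}\sum_k\Big(\frac{t_k}{t_0}\Big)^{3/2}\frac{g_{2t_k}-g_{t_k}}{t_k}.$$
This function has the form $v^T(Xu)_+$.

In Lemma 10, every scale contributes the same coefficient $Ct_0^{-3/2}\sqrt{L/\alpha}$. These coefficients sum to at most $CC_1^{-3/2}$. For $C_1$ large, with probability $1-C/n$,
$$\big|(\Psi-\mathbb E\Psi)(u)-(\Psi-\mathbb E\Psi)(u')\big|\le\frac{\|u-u'\|+1/n}{100} \tag{14}$$
on the unit ball. Taking $u'=0$ gives $|\Psi-\mathbb E\Psi|\le0.02$ on the sphere. In particular, $\Psi\ge-0.02$ there.

Let $H=\sum_k(t_k/t_0)^{3/2}\in[1,2]$ and $H^*=\max\{\Psi(w),\Psi(-w)\}$. Then $|H^*-H|\le0.02$.

If $\theta\ge6t_0$, then (13) gives $|\Psi|\le H/4+0.02$ on $W$. This implies $\rho(W)>2$, a contradiction. If $\theta<12t_0^3$, then (ii) holds. So assume
$$12t_0^3\le\theta<6t_0.$$

Fix $u\in W$ and put $s'=\min\{s,6t_0\}\ge\theta$. Since $s'/12\ge t_0^3\ge L/\alpha$, one of our scales $t_k$ lies in $[s'/12,s'/6]$. At this scale $b_{t_k}(u)\le1/4$. Hence
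$$\mathbb E\Psi(u)\le H-\frac34\Big(\frac{s'}{12t_0}\Big)^{3/2}\le H-\frac1{60}\Big(\frac{s'}{t_0}\Big)^{3/2}.$$

Apply (14) with $u'$ the nearer of $\pm w$. We have $\|u-u'\|\le\sqrt2s$ and $1/n\le s$, so the error is at most $s/40$. Moreover $3s\le(s'/t_0)^{3/2}$. This follows from $s\ge9t_0^3$ when $s'=s$, and from $s\le1$ when $s'=6t_0$. Therefore
$$-0.02\le\Psi(u)\le H^*-\frac1{120}\Big(\frac\theta{t_0}\Big)^{3/2}.$$
The right side exceeds $0.8$, so it bounds $|\Psi(u)|$. By (2) and $H^*\le2.02$, we obtain $\epsilon\ge(\theta/t_0)^{3/2}/250$. This proves (ii). ∎

*Completion of the proof.* By Fubini's theorem and Markov's inequality, with probability $1-C/n$ the event of Lemma 11 holds for a set of directions $w$ of normalized measure at least $1/2$. Fix such data.

Let $W$ be any dictionary with $\rho(W)\le1+\epsilon$, and put $\theta=(4|W|)^{-1/(d-1)}$. By (5), the directions $w$ with $\sin\angle(u,w)\le\theta$ for some $u\in W$ have measure at most $1/4$. So Lemma 11 applies to some $w$. Its two conclusions give $\theta\le CL^3/R$, that is,
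$$|W|\ge(cR/L^3)^{d-1}.$$
This is the lower bound in (c).

Finally, $|W_n|\le(C\alpha)^{d-1}$, so $W=W_n$ has $\theta\ge c/\alpha$. By Lemma 11(i), $\rho(W_n)\le1+\epsilon$ is possible only if $\epsilon\ge c/\alpha^2$. This is the lower bound in (a). ∎
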